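# SIMULATING HORN CLAUSES OR SOLVING IN PARALLEL: A DICHOTOMY FOR FINITE CONSTRAINT LANGUAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability of Horn clauses (HORN-SAT) is tractable, but it is P-complete, so it has no fast parallel algorithm unless NC = P. We show that, for finite constraint languages, simulating Horn clauses is the only obstacle to such an algorithm. For every finite set $\Gamma$ of relations over a finite domain, either HORN-SAT reduces to CSP($\Gamma$) in logarithmic space, or a deterministic NC algorithm solves CSP($\Gamma$). A decidable condition on the polymorphisms of the core of $\Gamma$ tells us which construction applies.

Together with the theorem of Bulatov and Zhuk, this shows that every such problem is in NC, P-complete or NP-complete. We also give an application to valued constraints with a tournament pair multimorphism.

**Keywords:** constraint satisfaction problem, parallel complexity, Horn clauses, polymorphism, retraction, near-unanimity operation, tournament operation.

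## 1 Introduction

Cohen, Cooper and Jeavons [9] placed submodular functions and Horn clauses in a single tractable class, defined by pairs of tournament operations. Their algorithm treats the two ingredients differently. The Horn-like part is removed by discarding values that a binary operation shows to be unnecessary. On the remaining values one operation absorbs the other, and this yields a majority operation.

For parallel computation the difference is important. Constraints preserved by a majority operation can be decided in NL [10], whereas HORN-SAT is P-complete [17]. This leads us to ask when values can be discarded in parallel. We answer that question for all finite sets of relations, with or without a tournament operation.

**Theorem 1.1** *Let $\Gamma$ be a finite set of relations over a finite set. If the core of $\Gamma$ is Horn-free (Definition 3.1), then a deterministic NC algorithm finds a solution to any instance of CSP($\Gamma$), or reports that there is none. Otherwise HORN-SAT reduces to CSP($\Gamma$) in logarithmic space.*

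The hardness half is due to Larose and Tesson [18], in the language of tame congruence theory. Our contribution is its converse.

Membership in NC was previously known for several families:

- the Boolean languages that do not simulate Horn clauses [1];
- the tractable list homomorphism problems for graphs [12];
- languages with a majority or near-unanimity polymorphism [10, 5];
- coset constraints over a finite group [13, 2];
- languages with a conservative Mal'tsev polymorphism [6].

Theorem 1.1 covers all of these, although the cited results often give sharper bounds inside NC. The general algorithms of Bulatov [8] and Zhuk [20], and their recent successors [21, 22], also solve HORN-SAT and do not make this distinction.

Our algorithm extends the two steps of [9] described above. It also relies on three other ideas. Shrinking an instance by solving a second instance that describes its endomorphisms is due to Maróti [19], and was used by Bulatov [7, 8]. Restricting to the image of a minimal retraction follows the minimal sets of Hobby and McKenzie [15]. The relaxation in Section 5 is a free-structure construction of the kind studied in [4, 11]. Our task is to combine these so that a *bounded* number of rounds suffices.

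Section 2 fixes notation and states the results that we import. Section 3 defines Horn-free languages and proves hardness for all other cores. Section 4 solves two basic cases. Section 5 develops a parallel method for discarding values, and Section 6 uses it to reach the basic cases. Section 7 shows that the hypotheses of Section 6 can always be met, and Section 8 completes the proof. Section 9 contains examples and the application to tournament pairs, and Section 10 lists open questions.

## 2 Constraints, polymorphisms and parallel algorithms

Let $\Gamma$ be a finite set of relations over a finite set $D$. An instance of CSP($\Gamma$) has a set $V$ of variables and a list of constraints $\langle\langle v_1,\dots,v_r\rangle,R\rangle$ with $R\in\Gamma$. A **solution** is a map $s:V\to D$ that sends each scope $\langle v_1,\dots,v_r\rangle$ into its relation.

A **polymorphism** of $\Gamma$ is an operation on $D$ which, applied co-ordinatewise, preserves every relation of $\Gamma$. An operation $t$ is **idempotent** if $t(x,\dots,x)=x$. An operation of arity at least 3 is a **near-unanimity** operation if it returns $x$ whenever all but at most one of its arguments equal $x$.

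We call $\Gamma$ a **core** if all its unary polymorphisms are permutations. Restricting $\Gamma$ to a smallest image of a unary polymorphism gives **the core of** $\Gamma$. This preserves satisfiability of every instance, and a solution over the core is a solution over $\Gamma$.

An **NC algorithm** is a deterministic algorithm that uses polylogarithmic time and polynomially many processors. We may make polynomially many simultaneous calls to such an algorithm, and we may nest or repeat this a constant number of times, without leaving NC.

**Theorem 2.1** *The following are known.*

1. *(Barto, Kozik and Willard [5].) If a finite set $\Gamma$ of relations over a finite set has a near-unanimity polymorphism, then CSP($\Gamma$) is in NL, and hence in NC.*
2. *(Baker and Pixley [3].) If a relation $R$ is preserved by a $k$-ary near-unanimity operation, then it contains every tuple that agrees with some member of $R$ on each set of at most $k-1$ positions.*
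3. *(Harris [14].) For fixed $k$, a maximal independent set in a hypergraph whose edges have size at most $k$ can be found in NC.*
4. *(Babai, Luks and Seress [2].) Given generators of a permutation group and a set of points, generators of the pointwise stabiliser of that set can be found in NC.*

## 3 Horn-free languages

We write $\pi_1(x,y)=x$ and $\pi_2(x,y)=y$.

**Definition 3.1** *Let $\Gamma$ be a core. Let $\mathcal N$ be the least set of idempotent binary polymorphisms that contains $\pi_1$ and obeys the following rules for every idempotent ternary polymorphism $t$.*

- **(J)** *If $t(x,x,y)$ and $t(x,y,x)$ belong to $\mathcal N$, then so does $t(x,y,y)$.*
- **(M)** *If $t(x,y,y)$ belongs to $\mathcal N$, then so do $t(x,x,y)$ and $t(x,y,x)$.*

*We call $\Gamma$ **Horn-free** if $\pi_2\in\mathcal N$.*

There are finitely many ternary operations on $D$, so this condition is decidable.

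For a $k$-ary operation $t$ and a set $I\subseteq\{1,\dots,k\}$, let $t_I(x,y)$ be the result of putting $y$ in the positions of $I$ and $x$ elsewhere.

**Lemma 3.2** *For any idempotent polymorphism $t$, we have $t_I\in\mathcal N$ if and only if $t_{\{i\}}\in\mathcal N$ for all $i\in I$.*

**Proof:** We have $t_\emptyset=\pi_1$. For disjoint sets $I$ and $I'$, put $y$ in the positions of $I$, put $z$ in those of $I'$, and put $x$ elsewhere. Applied to this ternary operation, the two rules say that $t_{I\cup I'}\in\mathcal N$ exactly when $t_I,t_{I'}\in\mathcal N$. The result follows by induction on $|I|$. ∎

We include a direct proof of the hardness result.

**Proposition 3.3 (cf. [18])** *If a core $\Gamma$ is not Horn-free, then HORN-SAT reduces to CSP($\Gamma$) in logarithmic space.*

**Proof:** Read 0 as *true*. The clause $u\wedge u'\to u''$ can then be written as $z=u\vee u'$ and $z=z\vee u''$, with a new variable $z$. Longer clauses can be split, and shorter ones padded with constants. It therefore suffices to encode a non-empty system of equations $u''=u\vee u'$ in Boolean variables and the constants 0 and 1.

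Introduce a CSP variable $c_a$ for each $a\in D$. For each Boolean variable $u$ in the system, introduce a table $f_u$ of CSP variables indexed by $D^2$, with $f_u(a,a)=c_a$. For the constants, put $f_0(a,b)=c_a$ and $f_1(a,b)=c_b$. For each equation, introduce a table $t$ indexed by $D^4$, with

$$t(a,b,a,b)=f_u(a,b),\qquad t(a,a,b,b)=f_{u'}(a,b),\qquad t(a,b,b,b)=f_{u''}(a,b),$$

and with new variables in its other entries. Add the constraints from $\Gamma$ which say that each such table is a polymorphism.

Given a Boolean solution, set $c_a=a$. Let $f_u$ be $\pi_1$ if $u=0$ and $\pi_2$ if $u=1$. Each table $t$ can then be filled with one of the four projections.

Conversely, take a solution of the CSP instance. The map $a\mapsto c_a$ is a unary polymorphism, and hence a permutation. Its inverse is one of its powers, so after applying that inverse we may assume that all the tables are idempotent. Set $u=0$ exactly when $f_u\in\mathcal N$. The constants receive the correct values because $\pi_2\notin\mathcal N$. Each equation holds by Lemma 3.2, because $\{2,3,4\}=\{2,4\}\cup\{3,4\}$. ∎

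**Remark 3.4** Horn-freeness is equivalent to the condition in [18] that the idempotent polymorphisms generate a variety omitting types 1 and 5. By [15, Theorem 9.8], that condition holds exactly when these polymorphisms satisfy a system of idempotent identities, without nested operations, that cannot be satisfied in the two-element semilattice.

A derivation of $\pi_2\in\mathcal N$ gives such a system, since in the semilattice the set $\{\pi_1\}$ obeys both rules. If instead $\pi_2\notin\mathcal N$, send each $t$ to the join of those $x_i$ for which $t_{\{i\}}\notin\mathcal N$. By Lemma 3.2, this preserves all identities without nested operations. We shall not need this equivalence. □

## 4 Algebras and two basic cases

From here to the end of Theorem 8.1, fix a Horn-free core $\Gamma$ over $D$, with $|D|\ge2$, and put $N=|D|!$. A map $e$ is a **retraction** if $e\circ e=e$. The $N$th power of any self-map of a subset of $D$ is a retraction.

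Take one operation symbol for each idempotent ternary polymorphism of $\Gamma$. Let $\Sigma$ consist of all identities

$$t(u_1,u_2,u_3)=t'(u_4,u_5,u_6)\qquad\text{or}\qquad t(u_1,u_2,u_3)=u_4,\qquad u_i\in\{x,y\},$$

that these polymorphisms satisfy.

**Definition 4.1** *An **algebra** is a non-empty subset of $D$, together with an interpretation of these symbols that satisfies $\Sigma$. The finite set of all algebras with at most $d$ elements is denoted by $\mathcal A_d$. An **expanded algebra** has one further idempotent ternary operation.*

Our definitions apply to both kinds of algebra. The members of any one set of algebras will be all expanded or all unexpanded.

For *any* retraction $e:A\to A$, the **retract** $e(A)$ is the image of $e$, with each basic operation $t$ replaced by $e\circ t$. Passing to a subalgebra or a retract preserves every identity of the displayed forms. In particular, it produces an algebra again.

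**Definition 4.2** *An **instance over** a set $\mathcal K$ of algebras gives each variable $v$ a domain $A_v\in\mathcal K$. The relation on a scope $\langle v_1,\dots,v_r\rangle$ must be a subset of $A_{v_1}\times\dots\times A_{v_r}$ closed under the basic operations.*

*We call $\mathcal K$ **easy** if, for every fixed bound on the arity, an NC algorithm finds a solution to such an instance or reports that there is none.*

Since the operations are idempotent, we may always add constraints fixing the values of variables. If an empty relation ever appears, we stop and report that there is no solution. So we assume that all relations are non-empty. Since $D$ and the arity bound are fixed, a computation involving only one domain or one relation is a table look-up.

A $k$-ary **polymorphism of an instance** is a family of operations $F_v:A_v^k\to A_v$ that preserves every constraint relation co-ordinatewise. It need not be idempotent. Every term in the basic operations gives a polymorphism, and polymorphisms can be composed. A unary polymorphism is an **endomorphism**. It is an **automorphism** if all its components are bijective.

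**Proposition 4.3** *If some term is a near-unanimity operation on every member of $\mathcal K$, then $\mathcal K$ is easy.*

**Proof:** Let the term have arity $k$. Let each variable range over the product of all members of $\mathcal K$, and replace each relation by its inverse image under the appropriate projections. For bounded arity, this gives a fixed finite language with a near-unanimity polymorphism. By Theorem 2.1(1), we can therefore decide in NC whether a partial assignment extends to a solution.

Suppose that a solution exists. Form a hypergraph on the pairs $(v,a)$ with $a\in A_v$. Its edges are the sets of at most $k-1$ pairs that are contained in no solution. By Theorem 2.1(2), applied to projections of the set of solutions, the independent sets are exactly the partial assignments that extend to solutions. Hence a maximal independent set is a solution, and Theorem 2.1(3) finds one. ∎

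**Proposition 4.4** *Suppose that a term $p$ satisfies $p(y,y,z)=z$ on every member of $\mathcal K$, and that all the maps $x\mapsto p(x,b,c)$ are bijective. Then $\mathcal K$ is easy.*

**Proof:** Given an instance $\mathcal P$, form an instance $\mathcal P'$ with a variable $(v,a)$, of domain $A_v$, for each $v$ and each $a\in A_v$. For each constraint $\langle\langle v_1,\dots,v_r\rangle,R\rangle$ and each $\langle a_1,\dots,a_r\rangle\in R$, impose $R$ on $\langle(v_1,a_1),\dots,(v_r,a_r)\rangle$. The solutions of $\mathcal P'$ are the endomorphisms of $\mathcal P$. One of them is $\iota(v,a)=a$.

If $s$ is a solution of $\mathcal P$, then $(v,a)\mapsto s(v)$ is also a solution of $\mathcal P'$. Hence the maps

$$x\mapsto p(x,a,s(v)),$$

one for each variable $(v,a)$, form an automorphism of $\mathcal P'$. It carries $\iota$ to an endomorphism of $\mathcal P$ that is constant on each domain.

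We can find generators for the automorphism group of $\mathcal P'$ as follows. For each constraint $c$, let $G_c$ be the group of tuples of permutations that preserve its relation. Consider the group $\prod_u\mathrm{Sym}(A_u)\times\prod_cG_c$, where $u$ ranges over the variables of $\mathcal P'$. Write its elements as $(\theta,\alpha)$. It acts through $\theta$ on the disjoint union of the domains. Whenever $u$ occupies position $j$ of $c$, let it also act on a separate copy of $\mathrm{Sym}(A_u)$, by $\beta\mapsto\theta_u\beta\alpha_{c,j}^{-1}$. Fixing the identity in every copy imposes exactly the equations $\theta_u=\alpha_{c,j}$. So Theorem 2.1(4) supplies the generators.

For each variable $w$ of $\mathcal P$, the restriction of $\iota$ to the variables $(w,a)$ has an orbit of size at most $|D|^{|D|}$. A bounded number of rounds of parallel search finds this orbit, with an automorphism for each member. If no member is constant, then $\mathcal P$ has no solution. Otherwise we obtain an endomorphism of $\mathcal P$ that is constant on $A_w$.

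Compose these endomorphisms, one for each $w$, along a balanced binary tree. The result is constant on every domain. It preserves the non-empty constraint relations, so its values form a solution. ∎

## 5 Discarding values in parallel

If $F$ is a binary polymorphism and $s$ is a solution, then $x\mapsto F(x,s)$ is an endomorphism, and values outside its image can be discarded. We now construct a substitute for the unknown solution $s$. Throughout this section, $\mathcal P$ is an instance of bounded arity and $\mathcal E$ is an easy set of algebras.

**Definition 5.1** *The **relaxation** $\mathcal P^{\mathcal E}$ has a variable $(v,B,\gamma)$, with domain $B$, for every variable $v$ of $\mathcal P$, every $B\in\mathcal E$ and every map $\gamma:A_v\to B$.*

*Each constraint $\langle\langle v_1,\dots,v_r\rangle,R\rangle$ gives one constraint of $\mathcal P^{\mathcal E}$. This has a position $(j,B,\gamma)$ for each $j\le r$, each $B\in\mathcal E$ and each $\gamma:A_{v_j}\to B$, occupied by the variable $(v_j,B,\gamma)$. Its relation is generated, under the basic operations of $\mathcal E$, by the tuples*

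$$\big(\gamma(y[j])\big)_{(j,B,\gamma)},\qquad y\in R.$$

*A solution $\sigma$ of $\mathcal P^{\mathcal E}$ **passes through** $(w,b)$ if $\sigma(w,B,\gamma)=\gamma(b)$ for all $B$ and $\gamma$. Let $S_w$ be the set of all $b\in A_w$ for which such a solution exists.*

The relaxation is an instance over $\mathcal E$ with bounded arity and linearly many variables and constraints. Hence all the sets $S_w$, with a witness $\sigma$ for each element, can be computed in NC.

Solutions of the relaxation can be nested. For solutions $\sigma_1,\dots,\sigma_l$ and a map $\gamma:A_v^l\to B$, put

$$\overline\sigma(v,B,\gamma)=\sigma_1\big(v,B,\;y_1\mapsto\sigma_2(v,B,\;y_2\mapsto\cdots\sigma_l(v,B,\;y_l\mapsto\gamma(y_1,\dots,y_l))\cdots)\big).$$

If each $\sigma_i$ passes through $(w,b_i)$, then

$$\overline\sigma(w,B,\gamma)=\gamma(b_1,\dots,b_l).\tag{1}$$

On the constraint arising from $R$, each $\sigma_i$ is the value of a term applied to the generators. Substituting these terms into each other gives a term $T$, with arguments indexed by $R^l$, such that

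$$\overline\sigma(v_j,B,\gamma)=T^B\Big(\big(\gamma(y_1[j],\dots,y_l[j])\big)_{y_1,\dots,y_l\in R}\Big)\qquad\text{for all }j,B,\gamma.\tag{2}$$

**Lemma 5.2** *Every solution of $\mathcal P$ maps $w$ into $S_w$. Moreover, $S_w$ is closed under $F_w$ for every polymorphism $F$ of $\mathcal P$.*

**Proof:** A solution $s$ gives the solution $\sigma(v,B,\gamma)=\gamma(s(v))$ of the relaxation, and this passes through $(w,s(w))$.

Now let $F$ have arity $l$, and let $\sigma_i$ pass through $(w,b_i)$. Put $\sigma(v,B,\gamma)=\overline\sigma(v,B,\gamma\circ F_v)$. Since $F$ preserves each $R$, Equation (2) expresses $\sigma$ on each constraint as a term applied to generators. Thus $\sigma$ is a solution. By Equation (1), it passes through $(w,F_w(b_1,\dots,b_l))$. ∎

**Definition 5.3** *A polymorphism $F(x_1,\dots,x_k;y_1,\dots,y_l)$ is **covered** by a family of algebras $B_{v,\overline a}\in\mathcal E$, where $\overline a\in A_v^k$, if the following hold.*

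1. *$F_v(\overline a;A_v^l)\subseteq B_{v,\overline a}\subseteq A_v$ as sets.*
2. *For every constraint $\langle\langle v_1,\dots,v_r\rangle,R\rangle$ and all $x_1,\dots,x_k\in R$, the set $R\cap\prod_jB_j$ is closed under the operations of $\prod_jB_j$, where $B_j=B_{v_j,\langle x_1[j],\dots,x_k[j]\rangle}$.*

Call $F(\overline x;y)$ **retractive** if it is a retraction in $y$ for every value of $\overline x$.

**Example 5.4** We use two kinds of cover, each available when the algebras concerned belong to $\mathcal E$.

The first takes $B_{v,\overline a}$ to be the subalgebra generated by $F_v(\overline a;A_v^l)$. Condition 2 holds because $R$ is closed under the basic operations.

The second applies when $F$ is retractive, and takes $B_{v,\overline a}$ to be the retract $F_v(\overline a;A_v)$. Condition 2 holds because $F(\overline x;t(y_1,y_2,y_3))\in R$ whenever all the arguments lie in $R$. □

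**Lemma 5.5** *Given a polymorphism $F$ with a cover, and given $\overline b\in S_w^l$, we can compute in NC a $k$-ary polymorphism $\varphi$ such that*

$$\varphi_w(\overline a)=F_w(\overline a;\overline b),\qquad\text{and}\qquad\varphi_v(\overline a)\in B_{v,\overline a}\ \text{ for all }v.$$

**Proof:** Choose $\sigma_i$ passing through $(w,b_i)$, and put

$$\varphi_v(\overline a)=\overline\sigma\big(v,\;B_{v,\overline a},\;\overline y\mapsto F_v(\overline a;\overline y)\big).$$

Equation (1) gives the value at $w$. Now take a constraint relation $R$ and tuples $\overline x\in R^k$. By Equation (2), $\varphi(\overline x)$ is obtained by applying a term of $\prod_jB_j$ to the tuples $F(\overline x;\overline y)$ with $\overline y\in R^l$. These tuples lie in $R\cap\prod_jB_j$. Hence $\varphi(\overline x)\in R$, by condition 2. ∎

**Corollary 5.6** *Let $g$ be a retractive binary polymorphism, covered by algebras on the sets $g_v(a,A_v)$. Suppose that $S_w=A_w$, and that $g_w$ is idempotent and differs from $\pi_1$. Then we can compute in NC an endomorphism that is not injective on $A_w$, and is the identity on every $A_v$ with $g_v=\pi_1$.*

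**Proof:** Choose $a$ and $b\in g_w(a,A_w)$ with $b\ne a$. Then $g_w(a,b)=b=g_w(b,b)$. Apply Lemma 5.5 with this $b$. If $g_v=\pi_1$, then each $B_{v,a'}$ is the singleton $\{a'\}$. ∎

**Lemma 5.7 (Elimination step)** *Let $W$ be a set of variables. Suppose that for each $w\in W$ with $S_w=A_w$ we are given an endomorphism $\varphi^w$ that is not injective on $A_w$. Then in NC we can either establish that $\mathcal P$ has no solution, or compute an instance $\mathcal P'$ on the same variables such that:*

1. *every solution of $\mathcal P'$ solves $\mathcal P$, and $\mathcal P'$ has a solution if $\mathcal P$ does;*
2. *each new domain is a retract of a subalgebra of the old one, and is either the same algebra or strictly smaller;*
3. *every variable in $W$ has a strictly smaller domain;*
4. *if $v\notin W$ and every $\varphi^w$ is the identity on $A_v$, then the domain of $v$ is unchanged.*

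**Proof:** If some $S_w$ is empty, there is no solution. Otherwise, compose all the $\varphi^w$ along a balanced tree, and let $\rho$ be the $N$th power of the result. Each $\rho_v$ is a retraction, and it fails to be injective if any of its factors does.

Put $A'_v=S_v$ for $v\in W$, and $A'_v=A_v$ otherwise. By Lemma 5.2, $A'_v$ is a subalgebra closed under $\rho_v$. Take the retracts $\rho_v(A'_v)$ as the new domains, and restrict each relation to them. The restricted relations are closed under the new operations $\rho\circ t$. If $s$ solves $\mathcal P$, then $\rho\circ s$ solves $\mathcal P'$. The other assertions follow directly from the construction. ∎

## 6 Narrow operations

In this section we assume that $d\ge2$ and that $\mathcal A_{d-1}$ is easy. All relaxations use $\mathcal E=\mathcal A_{d-1}$, and are recomputed after each elimination step. When we form a cover inside an expanded algebra, we forget its extra operation.

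An algebra is **large** if it has exactly $d$ elements.

**Definition 6.1** *A binary operation $f$ is **narrow** on $A$ if, for every $a\in A$, the map $y\mapsto f(a,y)$ is not injective.*

We compose binary operations in their second argument:

$$(f*f')(x,y)=f(x,f'(x,y)).$$

Powers of binary operations refer to this product. Among idempotent operations, $\pi_2$ is an identity for $*$ and $\pi_1$ is a two-sided zero. The power $f^N$ is always retractive.

**Proposition 6.2** *Let $\mathcal S$ be a set of expanded algebras with at most $d$ elements, with extra operation $h$. Suppose that*

$$h(y,x,x),\qquad h(x,y,x),\qquad h(x,x,y),\tag{3}$$

*regarded as functions of $(x,y)$, are narrow on every large member of $\mathcal S$. Then $\mathcal S$ is easy.*

**Proof:** Add to $\mathcal S$ all expanded algebras with fewer than $d$ elements. Let $Q$ be the finite semigroup generated under $*$ by the three terms (3), where terms that agree throughout $\mathcal S$ are identified. Every element of $Q$ is narrow on the large algebras. Hence every retractive element of $Q$ is covered by retracts in $\mathcal A_{d-1}$.

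Call an algebra *good* if every retractive element of $Q$ acts on it as $\pi_1$. Apply an elimination step in which $W$ is the set of variables whose domains are not good. Corollary 5.6 supplies the endomorphisms, and they are the identity on all good domains. Thus good domains stay unchanged and all others shrink. One-element algebras are good, so after $d$ such steps every domain is good.

Put $L=|Q|+1$. In a product of $L$ elements of $Q$, two initial products coincide, say $u=u*u'$. Then $u=u*(u')^N$, so on a good algebra the whole product equals $\pi_1$.

Now compose $h$ with itself along a complete ternary tree of depth $L$. If one leaf carries $y$ and all the others carry $x$, then the root carries a product of $L$ of the terms (3). On a good algebra this is $x$. We have obtained a near-unanimity term, and Proposition 4.3 applies. ∎

To reach the other basic case, we must also deal with narrow operations that are not retractive.

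**Lemma 6.3** *Let $\mathcal P$ be an instance of bounded arity whose domains have at most $d$ elements. Let $f$ be a binary term that is narrow on every large domain. Two elimination steps suffice to ensure that $x\mapsto f(x,b)$ is bijective, for every $b$, on each domain that remains large.*

**Proof:** The first stage arranges for $f$ to have a cover, and the second uses that cover.

**Stage 1:** Let $W$ consist of the variables $w$ such that $A_w$ is large and is generated by $f(a,A_w)$ for some $a$. Fix such a $w$ and $a$, and suppose that $S_w=A_w$. We construct an endomorphism that is not injective on $A_w$.

List $A_w$ as $b_1,\dots,b_d$, and put $c_i=f(a,b_i)$. We maintain an integer $k$ and a set $\mathcal C$ of polymorphisms, each idempotent on $A_w$, such that

$$a,c_1,\dots,c_k\ \text{ generate }A_w\text{ under }\mathcal C.\tag{4}$$

Initially $k=d$, and $\mathcal C$ consists of the basic operations. By idempotence, (4) forces $k\ge1$.

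By (4), some polymorphism $T$ composed from $\mathcal C$ and projections satisfies $T_w(a,c_1,\dots,c_k)=b_k$. Let $F(x_0,\dots,x_{k-1};y)$ be the $N$th iterate of

$$y\mapsto T\big(x_0,\dots,x_{k-1},f(x_0,y)\big).$$

Then $F$ is retractive, $F_w$ is idempotent, and

$$F_w(a,c_1,\dots,c_{k-1};b_k)=b_k.$$

Because $f$ is narrow, $F$ is never injective in $y$ on a large domain. So $F$ is covered by retracts in $\mathcal A_{d-1}$. The same holds for $G(x,y)=F(x,\dots,x;y)$.

If $G_w\ne\pi_1$, then Corollary 5.6 gives the required endomorphism.

If $G_w=\pi_1$, apply Lemma 5.5 to $F$ and $b_k$. The resulting polymorphism $\varphi$ satisfies

$$\varphi_w(x,\dots,x)=G_w(x,b_k)=x,\qquad\varphi_w(a,c_1,\dots,c_{k-1})=b_k.$$

Add $\varphi$ to $\mathcal C$. The elements $a,c_1,\dots,c_{k-1}$ now generate $b_k$, and hence also $c_k=f(a,b_k)$. So we may decrease $k$ by one and repeat.

Since $k$ cannot reach 0, we find the endomorphism within $d$ repetitions. Each term $T$ has bounded size and can be chosen by inspecting operations on $A_w$ alone. We do this for all relevant $w$ in parallel, and then apply the elimination step.

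**Stage 2:** Every domain that is still large is unchanged, and belongs to a variable outside $W$. Hence each set $f(a,A_v)$ now generates a subalgebra with fewer than $d$ elements. These subalgebras cover $f$.

Let $W'$ consist of the variables $w$ with a large domain on which some map $x\mapsto f(x,b)$ is not injective. If $S_w=A_w$, then Lemma 5.5 extends that map to an endomorphism. Apply the elimination step to $W'$. ∎

**Proposition 6.4** *Let $\mathcal S$ be a set of expanded algebras with at most $d$ elements, whose extra operation $p$ satisfies $p(y,y,z)=z$. Put $q(x,y)=p(x,y,y)$. Suppose that on each large member of $\mathcal S$:*

1. *$q$ is narrow;*
2. *if all the maps $x\mapsto q(x,b)$ are bijective, then so are all the maps $x\mapsto p(x,b,c)$.*

*Then $\mathcal S$ is easy.*

**Proof:** This time call an algebra *good* if all the maps $x\mapsto p(x,b,c)$ are bijective. Apply Lemma 6.3 to $q$. Afterwards every large domain is good, by condition 2.

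Let $F(x;y,z)$ be the $N$th iterate of $x\mapsto p(x,y,z)$. On a good domain, $F(x;y,z)=x$. Every other domain has fewer than $d$ elements. Hence $F$ is covered by generated subalgebras in $\mathcal A_{d-1}$, and on good domains these are singletons.

Suppose that $A_w$ is not good and that $S_w=A_w$. Choose $b,c$ such that $x\mapsto F_w(x;b,c)$ is not injective. Lemma 5.5 extends this map to an endomorphism that is the identity on all good domains. So an elimination step shrinks every domain that is not good and leaves the others unchanged.

After $d$ such steps, all domains are good. The identity $p(y,y,z)=z$ survives each step, so Proposition 4.4 applies. ∎

## 7 The slices of a minimal operation

Let $\mathcal K\subseteq\mathcal A_d$ contain an algebra with more than one element. In this section we identify terms that agree on all members of $\mathcal K$.

The term $\pi_2$ is retractive and differs from $\pi_1$. Among all binary terms with these two properties, choose $g$ to minimise

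$$\sum_{A\in\mathcal K}\ \sum_{a\in A}|g(a,A)|.$$

We call the retracts $g(a,A)$ **slices**. Each slice comes with a distinguished element $a=g(a,a)$, which we write as $0$. At least one slice has more than one element.

**Lemma 7.1** *For every binary term $f$, the term $(g*f*g)^N$ equals either $\pi_1$ or $g$.*

**Proof:** The term $e=(g*f*g)^N$ is retractive, and $e(a,A)\subseteq g(a,A)$ for all $A$ and $a$. If $e\ne\pi_1$, then minimality makes all these inclusions equalities. So $e$ acts as the identity on each slice, and $e=e*g=g$. ∎

Call $f$ **nil** in the first case and a **unit** in the second. Thus $\pi_1$ is nil and $\pi_2$ is a unit. The next lemma is the only place where Horn-freeness is used.

**Lemma 7.2** *There is a ternary term $t$ with one of the following properties.*

- **(J′)** *$t(x,y,y)=g(x,y)$, and the $N$th powers of $t(x,x,y)$ and $t(x,y,x)$ equal $\pi_1$.*
- **(M′)** *$t(x,y,y)=x$ and $t(x,x,y)=g(x,y)$.*

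**Proof:** Each idempotent binary polymorphism of $\Gamma$ arises by identifying arguments of a ternary one. By the identities $\Sigma$, it therefore determines a binary term operation on $\mathcal K$, independently of how it arises. The polymorphisms whose terms are nil include $\pi_1$ and exclude $\pi_2$. Since $\Gamma$ is Horn-free, this set violates (J) or (M) for some basic operation $s$.

After exchanging the last two arguments of $s$ if necessary, we are in one of two situations:

1. $s(x,y,y)$ is a unit, while $s(x,x,y)$ and $s(x,y,x)$ are nil;
2. $s(x,x,y)$ is a unit, while $s(x,y,y)$ is nil.

Let $f$ be the unit just named, and put $u=g*f*g$. Define

$$t_1(x,y,z)=u^{N-1}\big(x,\ s(x,g(x,y),g(x,z))\big).$$

Passing from $s$ to $t_1$ replaces each of the three binary terms $f'$ by $u^{N-1}*f'*g$. For $f'=f$ this is $u^N=g$. For nil $f'$ it is not injective on any slice with more than one element, so its $N$th power is $\pi_1$ by Lemma 7.1. In the first situation, $t_1$ therefore satisfies (J′).

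In the second situation, put $n(x,y)=t_1(x,y,y)$ and define

$$t_{i+1}(x,y,z)=t_1\big(x,\ t_i(x,y,y),\ t_i(x,y,z)\big).$$

By induction, $t_i(x,y,y)=n^i(x,y)$ and $t_i(x,x,y)=g(x,y)$. Hence $t_N$ satisfies (M′). ∎

**Definition 7.3** *Each term $T(x,y_1,\dots,y_k)$ defines a **slice operation**, which acts on every slice by*

$$\langle y_1,\dots,y_k\rangle\mapsto g\big(0,\ T(0,y_1,\dots,y_k)\big).$$

Slice operations are closed under composition, and they include the projections and the constant $0$. Every unary slice operation fixes $0$. By Lemma 7.1, either it permutes every slice, or its $N$th power is constantly $0$ on every slice. We again call it a unit or nil accordingly.

**Proposition 7.4** *There is an idempotent ternary slice operation such that the slices, expanded by this operation, satisfy the hypotheses on $\mathcal S$ in Proposition 6.2 or in Proposition 6.4.*

**Proof:** Call a binary slice operation $\vee$ a *join* if

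$$y\vee y=y\vee0=0\vee y=y.$$

We begin with two observations.

First, suppose that $q$ is an idempotent binary slice operation with $q(y,0)=y$. Then $q^N(y,0)=y$ as well. If $y\mapsto q(0,y)$ is a unit, then $q^N$ is a join. Therefore:

$$\text{if there is no join, then }y\mapsto q(0,y)\text{ is nil for every such }q.\tag{5}$$

Second, let $t$ be given by Lemma 7.2. If $t$ satisfies (M′), define the slice operations

$$x-y=g(0,t(0,y,x)),\qquad x+y=g(0,t(x,0,y)).$$

They satisfy

$$x-x=0,\qquad x-0=x,\qquad x+0=0+x=x.\tag{6}$$

We now distinguish three cases.

**Case 1: there is a join.** We first find an idempotent slice operation $\wedge$ for which $y\wedge0$ and $0\wedge y$ are nil. Under (J′), take $x\wedge y=g(0,t(0,x,y))$. Under (M′), write $j=x\vee y$ and take

$$x\wedge y=\big(j-(j-x)\big)-(j-y).$$

By (6), this satisfies $x\wedge x=x$ and $x\wedge0=0\wedge x=0$.

Next, fix a slice with more than one element. Choose $m\ne0$ in it so that the set of images of $m$ under unary slice operations is as small as possible. We claim that every nil operation $u$ sends $m$ to $0$. Otherwise, minimality gives a unary slice operation $u'$ with $u'(u(m))=m$. But $u'\circ u$ is not injective, so it is nil and cannot fix $m$.

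It follows that $\wedge$ and $\vee$ are the usual lattice operations on $\{0,m\}$. Following [9, Lemma 5.7], put

$$h(x,y,z)=\big((x\wedge y)\vee(x\wedge z)\big)\vee(y\wedge z).$$

This is idempotent on every slice, and is the majority operation on $\{0,m\}$. Let $q$ be any of the three operations (3), so that $q(0,m)=0$ and $q(m,0)=m$.

The map $y\mapsto q(0,y)$ sends $m$ to $0$. So it is nil, and is not injective on any large slice. The map $y\mapsto q^N(y,0)$ fixes $m$, so it is a unit. If $y\mapsto q(b,y)$ were a permutation of some slice, with $b\neq0$, we would have $q^N(b,0)=0$. This is impossible for a unit. Hence $q$ is narrow on every large slice, as Proposition 6.2 requires.

**Case 2: there is no join, and $t$ satisfies (J′).** Put $h(x,y,z)=g(0,t(x,y,z))$. A large slice is a whole algebra $A\in\mathcal K$ on which $g(0,y)=y$, so there $h=t$. By (J′), the operations $t(x,x,y)$ and $t(x,y,x)$ are narrow on $A$.

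It remains to examine $y\mapsto t(y,b,b)=g(y,b)$. If $b\ne0$, this sends both $0$ and $b$ to $b$. If $b=0$, it is nil by (5), applied to the slice operation $q(x,y)=g(0,g(y,x))$. So the hypotheses of Proposition 6.2 hold.

**Case 3: there is no join, and $t$ satisfies (M′).** Put

$$p(x,y,z)=(x-y)+z,\qquad q(x,y)=p(x,y,y).$$

By (6), we have $p(y,y,z)=z$ and $q(b,0)=b=q(b,b)$. Thus $y\mapsto q(b,y)$ is not injective when $b\ne0$. When $b=0$, it is nil by (5). So $q$ is narrow on every large slice.

Suppose that, on some slice, every map $x\mapsto(x-b)+b$ is bijective. The slice is finite, so all the maps $x\mapsto x-b$ and $x\mapsto x+b$ are bijective. Hence so are all the maps $x\mapsto p(x,b,c)$, and the hypotheses of Proposition 6.4 hold. ∎

## 8 Horn-free languages have parallel algorithms

**Theorem 8.1** *For the fixed Horn-free core $\Gamma$, each set $\mathcal A_d$ is easy.*

**Proof:** We use induction on $d$. The case $d=1$ is immediate, so assume that $d\ge2$ and that $\mathcal A_{d-1}$ is easy.

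For $\mathcal K\subseteq\mathcal A_d$, let $n_i$ be the number of its members of size $i$. We prove that $\mathcal K$ is easy by a second induction, on $\langle n_d,\dots,n_2\rangle$ in lexicographic order. If this vector is zero, there is nothing to prove. Otherwise choose $g$ as in Section 7.

**Stage 1: solving over the slices.** Let $\mathcal E$ be the set of slices, expanded by the operation from Proposition 7.4. By Proposition 6.2 or Proposition 6.4, $\mathcal E$ is easy.

In any instance over $\mathcal K$, these expanded slices cover $g$. Indeed, each of their operations, including the extra one, is a slice operation defined by a single term $T$. If $x,y_1,y_2,y_3$ belong to a constraint relation, then so does $g(x,T(x,y_1,y_2,y_3))$. This is condition 2 of Definition 5.3.

**Stage 2: shrinking the instance.** Use the relaxation over $\mathcal E$, and let $W$ be the set of variables on whose domains $g\ne\pi_1$. By Corollary 5.6, one elimination step shrinks all these domains and leaves the others unchanged.

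Let $c$ be the greatest size of a member of $\mathcal K$ on which $g\ne\pi_1$. The new instance is over

$$\mathcal K'=\{A\in\mathcal K: g=\pi_1\text{ on }A\}\ \cup\ \mathcal A_{c-1}.$$

This set has the same members of size greater than $c$ as $\mathcal K$, and fewer of size $c$. So it is easy by the second induction, and we can solve the new instance.

The lengths of both inductions depend only on $\Gamma$. Each level makes a bounded number of rounds of simultaneous calls, on polynomially many instances of polynomial size. The arity of these instances is bounded in terms of $\Gamma$ and the original arity bound. Hence the whole procedure is an NC algorithm. ∎

**Proof of Theorem 1.1:** Replace $\Gamma$ by its core. The one-element case is trivial. If $\Gamma$ is not Horn-free, apply Proposition 3.3. If it is Horn-free, then $D$ with its idempotent ternary polymorphisms belongs to $\mathcal A_{|D|}$. Every instance of CSP($\Gamma$) is an instance of bounded arity over this algebra, so Theorem 8.1 applies. ∎

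**Corollary 8.2** *For every finite set $\Gamma$ of relations over a finite set, CSP($\Gamma$) is in NC, P-complete or NP-complete.*

**Proof:** By [8, 20], the problem is in P or NP-complete. By Theorem 1.1 and [17], it is in NC or P-hard. ∎

This corollary is our only use of the Bulatov–Zhuk theorem.

## 9 Examples and tournament pairs

**Example 9.1** Suppose that a core has an idempotent polymorphism $t$ whose argument positions are covered by sets $I$ with $t_I=\pi_1$. By Lemma 3.2, every $t_{\{i\}}$ belongs to $\mathcal N$, and hence so does $\pi_2$. Near-unanimity operations, Mal'tsev operations and the edge operations of [16] all have this form. □

**Example 9.2** Some languages need several applications of the rules. Let $D=\{0,1\}^2$, and write its elements as $(\alpha,\xi)$. Let $\Gamma$ contain all singleton unary relations, the relation $\alpha_1\le\alpha_2$, and the relation

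$$\alpha_1=1\ \Longrightarrow\ \xi_2+\xi_3+\xi_4\equiv0\pmod2.$$

The following operations, written component by component, are polymorphisms:

$$\big(x\wedge(y\vee z),\ x\big),\qquad\big(x\wedge y\wedge z,\ x+y+z\big),\qquad\big(z\wedge(x\vee y),\ z\big).$$

Rule (J) for the first puts $(x\wedge y,\,x)$ into $\mathcal N$. Rule (M) for the second adds $(x\wedge y,\,y)$. Rule (J) for the third then adds $\pi_2$. So $\Gamma$ is Horn-free, although it expresses both linear equations and negative clauses of every length. □

We finish by returning to the setting of [9]. For a set $\Delta$ of cost functions with values in $\mathbb Q_{\ge0}\cup\{\infty\}$, the problem VCSP($\Delta$) asks us to minimise a sum of functions from $\Delta$ applied to tuples of variables. Let Feas($\Delta$) consist of the relations on which these functions are finite.

A **tournament operation** is a commutative binary operation that always returns one of its arguments. A pair $\langle f,g\rangle$ of tournament operations is a **multimorphism** of $\Delta$ if every $\phi\in\Delta$ satisfies

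$$\phi(f(x,y))+\phi(g(x,y))\le\phi(x)+\phi(y).\tag{7}$$

The pair is **symmetric** on a set if $f(a,b)\ne g(a,b)$ for all distinct $a,b$ in that set. The symmetric case is the one that [9] reduces to submodular function minimisation.

**Theorem 9.3** *Let $\Delta$ be a finite set of cost functions over a finite set $D$, with a tournament pair multimorphism $\langle f,g\rangle$. Suppose that Feas($\Delta$) contains all singleton unary relations.*

1. *If Feas($\Delta$) is not Horn-free, then deciding whether an instance of VCSP($\Delta$) has finite optimum is P-hard.*
2. *If Feas($\Delta$) is Horn-free, then an NC algorithm either reports that the optimum is infinite, or restricts the domains, without changing the optimum, so that $\langle f,g\rangle$ is symmetric on each. When $f=g$, this finds an optimal assignment.*

**Proof:** The singleton relations make Feas($\Delta$) a core, so the first part is Proposition 3.3.

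For the second part, use Theorem 1.1 to find, for every variable $v$ and value $b$, an assignment $s^{v,b}$ of finite cost that sends $v$ to $b$. Delete $b$ from the domain of $v$ if there is none. If a domain becomes empty, the optimum is infinite.

Put $r(x,y)=f(x,g(x,y))$. Then $r(a,b)=b$ if $f(a,b)=g(a,b)=b$, and $r(a,b)=a$ otherwise. Let $x$ and $y$ be tuples of finite cost for $\phi$. By (7), the tuple $z=r(x,y)$ also has finite cost. It satisfies $f(x,z)=g(x,z)=z$, so (7) gives $\phi(z)\le\phi(x)$.

Thus each family of maps $x\mapsto r(x,s^{w,b}(v))$ increases the cost of no constraint. These maps preserve the current domains, because $r$ always returns one of its arguments. The map at $w$ is not injective if the domain of $w$ contains some $a\ne b$ with $f(a,b)=g(a,b)=b$.

Compose all these families, and let $\rho$ be the $|D|!$th power of the result. Replace each domain by its image under $\rho$. For each value $b$ that remains, replace $s^{v,b}$ by $\rho\circ s^{v,b}$. This preserves the optimum, and shrinks every domain on which the pair is not symmetric.

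Symmetry is inherited by subsets, so $|D|$ rounds suffice. When $f=g$, the final domains are singletons. ∎

## 10 Conclusion

We have shown that every finite set of relations over a finite domain either simulates Horn clauses or has a deterministic NC algorithm. Assuming NC $\ne$ P, the languages with such an algorithm are exactly those whose cores are Horn-free. Two basic methods suffice for all of them: one for near-unanimity operations and one for permutation groups.

The exponents in our time and processor bounds depend on the language, and we have not tried to make them small. It would be interesting to know whether a single level of the NC hierarchy contains every Horn-free problem.

For valued constraints, Theorem 9.3 deals only with the Horn-like part of a tournament pair, and we have not obtained a general classification. A natural next question is whether every tractable finite-valued language can be optimised in NC when the weights of the constraints are written in unary.

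## References

[1] Allender, E., Bauland, M., Immerman, N., Schnoor, H. & Vollmer, H. "The complexity of satisfiability problems: refining Schaefer's theorem", *Journal of Computer and System Sciences* 75 (2009) pp. 245–254.

[2] Babai, L., Luks, E.M. & Seress, Á. "Permutation groups in NC", *Proc. STOC'87* (1987) pp. 409–420.

[3] Baker, K.A. & Pixley, A.F. "Polynomial interpolation and the Chinese remainder theorem for algebraic systems", *Mathematische Zeitschrift* 143 (1975) pp. 165–174.

[4] Barto, L., Bulín, J., Krokhin, A. & Opršal, J. "Algebraic approach to promise constraint satisfaction", *Journal of the ACM* 68(4) (2021).

[5] Barto, L., Kozik, M. & Willard, R. "Near unanimity constraints have bounded pathwidth duality", *Proc. LICS'12* (2012) pp. 125–134.

[6] Bodirsky, M. & Moorhead, A. "Conservative Maltsev constraint satisfaction problems", arXiv preprint (2025).

[7] Bulatov, A.A. "Conservative constraint satisfaction re-revisited", arXiv:1408.3690 (2014).

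[8] Bulatov, A.A. "A dichotomy theorem for nonuniform CSPs", *Proc. FOCS'17* (2017) pp. 319–330.

[9] Cohen, D.A., Cooper, M.C. & Jeavons, P.G. "Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms", Oxford University Computing Laboratory Report CS-RR-06-06 (2006).

[10] Dalmau, V. & Krokhin, A. "Majority constraints have bounded pathwidth duality", *European Journal of Combinatorics* 29 (2008) pp. 821–837.

[11] Dalmau, V. & Opršal, J. "Local consistency as a reduction between constraint satisfaction problems", *Proc. LICS'24* (2024).

[12] Egri, L., Krokhin, A., Larose, B. & Tesson, P. "The complexity of the list homomorphism problem for graphs", *Theory of Computing Systems* 51 (2012) pp. 143–178.

[13] Feder, T. & Vardi, M.Y. "The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory", *SIAM Journal on Computing* 28 (1998) pp. 57–104.

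[14] Harris, D.G. "Derandomized concentration bounds for polynomials, and hypergraph maximal independent set", *ACM Transactions on Algorithms* 15(3) (2019).

[15] Hobby, D. & McKenzie, R. *The Structure of Finite Algebras*, Contemporary Mathematics 76, American Mathematical Society (1988).

[16] Idziak, P., Marković, P., McKenzie, R., Valeriote, M. & Willard, R. "Tractability and learnability arising from algebras with few subpowers", *SIAM Journal on Computing* 39 (2010) pp. 3023–3037.

[17] Jones, N.D. & Laaser, W.T. "Complete problems for deterministic polynomial time", *Theoretical Computer Science* 3 (1976) pp. 105–117.

[18] Larose, B. & Tesson, P. "Universal algebra and hardness results for constraint satisfaction problems", *Theoretical Computer Science* 410 (2009) pp. 1629–1647.

[19] Maróti, M. "Tree on top of Maltsev", manuscript (2011).

[20] Zhuk, D. "A proof of the CSP dichotomy conjecture", *Journal of the ACM* 67(5) (2020).

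[21] "Universal algorithms for the Constraint Satisfaction Problem", arXiv:2612.39321.

[22] "Taylor CSPs are FPT when parameterized by domain size", arXiv:2612.43838.
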